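# Convergent and divergent update orders for alternating optimization with hierarchical tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Alternating least squares (ALS) for hierarchical tensors converges near a nondegenerate minimizer, however the nodes of the tree are enumerated. We determine the enumerations for which convergence persists without these assumptions. An edge is called *crossed* if, between any two successive updates of its endpoints, nodes on both of its sides are updated. If no edge is crossed, then for every strongly convex polynomial cost, every ALS sequence whose iterates keep the prescribed rank converges. The converse holds in all tree formats in which every node of degree at most two carries a mode. These include tensor trains, and hierarchical Tucker tensors with the root matrix absorbed in a son. Given a crossed edge, we construct a best approximation problem and a starting point for which the iterates keep full rank but have uncountably many accumulation points, none of them stationary. In particular, the odd–even sweep can fail for tensor trains of order six and rank two, and six is the smallest order at which an enumeration can fail in this way.

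**Keywords** Hierarchical Tucker · tensor train · nonlinear Gauss–Seidel · alternating least squares · counterexample · Łojasiewicz inequality

**Mathematics Subject Classification** 15A69 · 65K10 · 90C26 · 14P10

## 1 Introduction

Many high-dimensional problems become tractable when the unknown is sought in the hierarchical Tucker (HT) format [7] or the tensor train (TT) format [10]. Both store one small component at each node of a tree. A standard way to minimize a cost function $J$ is to optimize these components one at a time, in a fixed cyclic order [8]. This is the nonlinear Gauss–Seidel method, which we call ALS.

### 1.1 Local and global convergence

Uschmajew and Vandereycken [15, Theorem 6.6] proved that ALS in the HT format converges locally at a full-rank minimizer whose Hessian is nondegenerate modulo changes of basis. They also treated the Rayleigh quotient [15, Theorem 6.10]. A notable feature of their theorems is that the enumeration of the nodes is arbitrary. Related local results are given in [11, 13].

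Away from such minimizers less is known. ALS converges for rank-one approximation [14], and it converges in general multilinear formats after regularization [16]. Without regularization, Uschmajew [14, Theorem 13] proves convergence provided that the smallest singular values of the linear maps in the micro-steps stay bounded away from zero. Espig, Hackbusch and Khachatryan [6, Theorem 4.13] prove that accumulation points are critical, assuming bounded parameters and no loss of rank in the limit. Neither result covers iterates that approach tensors of lower rank.

Coordinate descent can cycle for other cost functions, as shown by Powell [12] and, for smooth convex functions, by Bolte and Pauwels [3]. Those functions are not analytic. We know of no earlier non-convergent ALS sequence in a tree format with a quadratic cost and uniquely solvable micro-steps.

### 1.2 Contributions

We show that the freedom to enumerate the nodes arbitrarily does not extend beyond the local theory, and we identify the obstruction. Throughout, the iterates are required to keep the prescribed rank, as in [15]. Their accumulation points may have lower rank.

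The main result is a construction (Theorem 3.5). Suppose every node of degree at most two carries a mode. Then for *every* enumeration with a crossed edge, ALS can fail to converge for the simplest cost, $\frac12\|\mathbf X-\mathbf Y\|^2$. Conversely, without a crossed edge ALS converges for every strongly convex polynomial cost, with no assumption on singular values (Theorem 4.2).

Together these give an exact classification (Theorem 5.1). Orders that visit fathers before sons, or sons before fathers, always converge. For tensor trains, all but an exponentially small proportion of the enumerations can fail. The example also applies to Rayleigh quotient minimization.

The starting point in the example is specially chosen, and we make no claim about generic data. In the convergent case we do not claim that the limit is stationary.

## 2 Preliminaries

### 2.1 Tree formats

Let $T$ be a tree with $N\ge2$ nodes, some of which *carry a mode*. Tensors are elements of $\bigotimes_{t\in T}\mathbb R^{n_t}$, where $n_t=1$ if $t$ carries no mode. Norms and inner products are Euclidean. The format is *reduced* if every node of degree at most two carries a mode.

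Deleting an edge $\{s,t\}$ leaves two subtrees. The one containing $s$ is denoted by $T_{s\to t}$ and is called a *branch at $t$*. Let $U_{s\to t}(\mathbf X)$ be the column space of the unfolding of $\mathbf X$ whose rows are indexed by the modes in $T_{s\to t}$. Let $P_{s\to t}(\mathbf X)$ be the orthogonal projector onto this space, extended by the identity on the other modes. Given ranks $k_{st}=k_{ts}$, set
$$\mathcal H=\{\mathbf X:\ \dim U_{s\to t}(\mathbf X)=k_{st}\text{ for all edges}\}.$$

The TT format is a path with a mode at every node, so it is reduced. In the HT format only the leaves carry modes. It becomes reduced when the root is deleted and its two sons are joined by an edge, which does not change $\mathcal H$.

### 2.2 Micro-steps

We use the subspace description of ALS; cf. [11] and [15, Corollary 3.8]. The tensors obtainable from $\mathbf X\in\mathcal H$ by changing only the component at $t$ form the space
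$$V_t(\mathbf X)=\mathbb R^{n_t}\otimes\bigotimes_{s\sim t}U_{s\to t}(\mathbf X).$$
Its orthogonal projector is $\Pi_t(\mathbf X)=\prod_{s\sim t}P_{s\to t}(\mathbf X)$.

**Definition 2.1** Let $t_1,\dots,t_N$ be an enumeration of $T$, continued periodically, and let $J$ be strongly convex. An *ALS sequence* is a sequence $(\mathbf X_k)$ in $\mathcal H$ such that $\mathbf X_k$ is the unique minimizer of $J$ on $V_{t_k}(\mathbf X_{k-1})$ for all $k\ge1$.

For $J=\frac12\|\mathbf X-\mathbf Y\|^2$ this reads $\mathbf X_k=\Pi_{t_k}(\mathbf X_{k-1})\mathbf Y$.

**Lemma 2.2** *Let $\mathbf X\in\mathcal H$.*

(i) *For every edge $\{s,t\}$, the range of $P_{s\to t}P_{t\to s}$ contains $\mathbf X$ and is contained in $V_t(\mathbf X)$.*

(ii) *If $\mathbf X'\in V_t(\mathbf X)\cap\mathcal H$ and $t\notin T_{a\to b}$, then $P_{a\to b}(\mathbf X')=P_{a\to b}(\mathbf X)$.*

*Proof* Suppose $T_{a\to b}\subseteq T_{a'\to b'}$. Since $P_{a\to b}\mathbf X=\mathbf X$, this projector fixes every column of the unfolding for $T_{a'\to b'}$. Hence the range of $P_{a'\to b'}$ lies in that of $P_{a\to b}$. This gives (i).

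In (ii), $T_{a\to b}$ lies in a branch at $t$, so $P_{a\to b}(\mathbf X)\mathbf X'=\mathbf X'$. Thus $U_{a\to b}(\mathbf X')\subseteq U_{a\to b}(\mathbf X)$, and the dimensions agree. □

### 2.3 Crossed edges

**Definition 2.3** The *arc from $s$ to $t$* is the set of nodes updated strictly between an update of $s$ and the next update of $t$. An edge $\{s,t\}$ is *crossed* if each of the two arcs, from $s$ to $t$ and from $t$ to $s$, meets both $T_{s\to t}$ and $T_{t\to s}$.

For example, on a path with six nodes the enumeration $1,3,5,2,4,6$ crosses $\{3,4\}$. Its arcs are $\{5,2\}$ and $\{6,1\}$.

## 3 The divergent sequence

Let $\{a,\tilde a\}$ be a crossed edge, and put
$$S=T_{a\to\tilde a}\setminus\{a\},\qquad \tilde S=T_{\tilde a\to a}\setminus\{\tilde a\}.$$
A tilde always refers to the side of $\tilde a$. Every definition and formula has a mirror image with the two sides exchanged. Until Section 3.5 we assume that every node carries a mode.

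The idea is as follows. The iterates consist of a rank-one tensor and small terms. One small term, of size $h$, raises the cost by about $\varepsilon h$. Whenever $a$ or $\tilde a$ could remove this term, the opposite side has just created another one that cancels its contribution to the gradient. As a result $h$ decays only like $1/n$ in the number $n$ of sweeps. Meanwhile each sweep turns the rank-one part by an angle of order $\varepsilon h$.

### 3.1 The target tensor

Give each node of $S$ the space $\mathbb R^4=\mathbb C\oplus\mathbb C$, and give $a$ the space $\mathbb R^6=\mathbb C\oplus\mathbb C\oplus\mathbb R\oplus\mathbb R$. Complex numbers are only a notation for vectors in $\mathbb R^2$, and all tensor products are real.

We write $(m_t,f_t)$ for coordinates at $t\in S$ and $(z,v,x,y)$ for coordinates at $a$. Each coordinate is also regarded as a vector in its own summand. Consider the tensors
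$$\mathbf X=\mathbf L\otimes\tilde{\mathbf L}+\mathbf G\otimes\tilde{\mathbf G},\qquad \mathbf L=\mathbf M\otimes z+\mathbf F\otimes v,\qquad \mathbf G=\mathbf M\otimes x+\mathbf F\otimes y, \tag{3.1}$$
where $\mathbf M=\bigotimes_{t\in S}m_t$ and $\mathbf F=\bigotimes_{t\in S}f_t$.

If all coordinates are nonzero, then $\mathbf X$ has rank two at every edge. Indeed, across each edge it is a sum of two products whose factors are nonzero and orthogonal on both sides. We take $\mathcal H$ with all ranks equal to two.

Form the complex products
$$m=\prod_{t\in S}m_t=\mu+ir,\qquad f=\prod_{t\in S}f_t=p+iq,\qquad v\,\overline{\tilde z}=\alpha+i\beta .$$
Then $\|\mathbf M\|=|m|$ and $\|\mathbf F\|=|f|$.

Expanding (3.1) gives eight rank-one terms. They lie in eight mutually orthogonal tensor products of summands, which we call *blocks*. For a small $\varepsilon>0$, define $\mathbf Y$ in the sum of the blocks by
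$$\begin{aligned}\langle\mathbf Y,\mathbf X\rangle&=\mu\tilde\mu\operatorname{Re}(z\overline{\tilde z})+x\tilde x\,(r\tilde\mu+\mu\tilde r-\varepsilon\mu\tilde\mu)+\Lambda+\tilde\Lambda,\\ \Lambda&=p\tilde\mu\,(y\tilde x-\alpha)+\varepsilon q\tilde r\,(2y\tilde x+\beta).\end{aligned} \tag{3.2}$$
This defines a tensor because each term, after multiplying out, is a real multilinear form on one block. The cost is $J=\frac12\|\mathbf X-\mathbf Y\|^2$.

### 3.2 The micro-steps

A *state* is a tensor (3.1) with nonzero coordinates, normalized by
$$\mu=\tilde\mu=1,\qquad z=e^{i\theta},\qquad\tilde z=e^{i\tilde\theta},\qquad y\tilde x=x\tilde y=1,\qquad h:=x\tilde x>0 .$$
Rescaling a tensor does not change the next micro-step, so it suffices to follow states.

For steps on the side of $a$ we use the representation $x=h$, $y=\tilde x=1$, $\tilde y=1/h$, and put
$$\tilde\lambda=\|\tilde{\mathbf L}\|^2=|\tilde m|^2+|\tilde f|^2|\tilde v|^2,\qquad \tilde g=\|\tilde{\mathbf G}\|^2=|\tilde m|^2+|\tilde f|^2/h^2 .$$

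**Lemma 3.1** *Let $\mathbf X$ be a state.*

(i) *Put*
$$c=\cos(\theta-\tilde\theta)+h(\tilde r-\varepsilon)+\tilde p(1-\tilde\alpha),\qquad D_0=\tilde\lambda+h^2\tilde g,\qquad D_1=|v|^2\tilde\lambda+\tilde g .$$
*A micro-step at any $t\in S$ gives $c/D_0$ times the state in which $r$ and $f$ are replaced by*
$$r'=\frac{h+\varepsilon\tilde q(2+\tilde\beta)}{c},\qquad f'=\frac{D_0}{cD_1}\bigl(1-\alpha+i\varepsilon\tilde r(2+\beta)\bigr), \tag{3.3}$$
*provided that $c>0$ and $f'\ne0$.*

(ii) *A micro-step at $a$ replaces $(z,v,x,y)$ by*
$$\begin{aligned}z^+&=\frac{\tilde z-(\tilde p+i\varepsilon r\tilde q)\tilde v}{|m|^2\tilde\lambda},& v^+&=\frac{(-p+i\varepsilon q\tilde r)\tilde z}{|f|^2\tilde\lambda},\\ x^+&=\frac{r+\tilde r-\varepsilon+(\tilde p+2\varepsilon r\tilde q)/h}{|m|^2\tilde g},& y^+&=\frac{p+2\varepsilon q\tilde r}{|f|^2\tilde g}.\end{aligned} \tag{3.4}$$
*If these are nonzero and $x^+>0$, the result is $Z=|z^+|$ times the state with*
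$$z'=\frac{z^+}Z,\quad h'=\frac{x^+}Z,\quad f'=\frac{y^+}Zf,\quad v'=\frac{v^+}{y^+},\quad \tilde f'=\frac{h'}h\tilde f,\quad \tilde v'=\frac h{h'}\tilde v \tag{3.5}$$
*and unchanged $r,\tilde r,\tilde z$.*

*Proof* Let $t\in S$. Each $U_{s\to t}$ is spanned by two orthogonal tensors. One comes from the terms of (3.1) containing $\mathbf M$, the other from those containing $\mathbf F$. Together with $\mathbb R^4=\mathbb C\oplus\mathbb C$, this splits $V_t$ orthogonally. The parts that mix the two kinds are orthogonal to all blocks, hence to $\mathbf Y$.

The step therefore minimizes $J$ over the tensors (3.1) with only $m_t,f_t$ free. Equivalently, $m$ and $f$ are free. On these tensors,
$$\|\mathbf X\|^2=D_0|m|^2+D_1|f|^2,$$
$$\langle\mathbf Y,\mathbf X\rangle=c\mu+\bigl(h+\varepsilon\tilde q(2+\tilde\beta)\bigr)r+(1-\alpha)p+\varepsilon\tilde r(2+\beta)q .$$
Minimizing and dividing by the optimal $\mu=c/D_0$ gives (3.3).

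At $a$ the same splitting applies, with $U_{\tilde a\to a}=\operatorname{span}(\tilde{\mathbf L},\tilde{\mathbf G})$. It leaves $(z,v,x,y)$ free, and
$$\|\mathbf X\|^2=\tilde\lambda\bigl(|m|^2|z|^2+|f|^2|v|^2\bigr)+\tilde g\bigl(|m|^2x^2+|f|^2y^2\bigr).$$
With (3.2) this gives (3.4). To obtain (3.5), divide by $Z$, then rescale $\mathbf F$ against $(v,y)$ and $\tilde{\mathbf F}$ against $(\tilde v,\tilde y)$. □

### 3.3 Controlled rounds

The step (3.4) is very sensitive to $p$ and $\tilde p$. We first prescribe two of its outputs, and show afterwards that the prescriptions can be met exactly. Write $\eta=\varepsilon h$.

A *controlled step* at $a$, with control $(u_1,u_2)\in[2,4]^2$, is (3.4)–(3.5) with two substitutions. In the numerators of $v^+$ and $y^+$ we replace $p$ by a number $p^\circ$. In the numerator of $x^+$ we replace $\tilde p$ by a number $\tilde p^\circ$. These *substitutes* are chosen so that the new state satisfies
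$$\alpha'=1-u_1\eta,\qquad\tilde\alpha'=1+u_2\eta^2. \tag{3.6}$$
Solving the first equation gives
$$p^\circ=-\frac{2\varepsilon q\tilde r\,\alpha'\tilde\lambda}{\alpha'\tilde\lambda+\tilde g},\qquad y^+=\frac{2\varepsilon q\tilde r}{|f|^2(\alpha'\tilde\lambda+\tilde g)},\qquad\beta'=\frac{\alpha'\tilde\lambda+\tilde g}{2\tilde\lambda}. \tag{3.7}$$
The second gives
$$h'=h\,\frac{\operatorname{Re}(\tilde v\,\overline{z'})}{\tilde\alpha'},\qquad \tilde p^\circ=h\bigl(\varepsilon-r-\tilde r+Zh'|m|^2\tilde g\bigr)-2\varepsilon r\tilde q . \tag{3.8}$$
If $p^\circ=p$ and $\tilde p^\circ=\tilde p$, the controlled step is an exact micro-step.

A *round at $a$* is a controlled step at $a$ followed by the exact micro-steps in the arc from $a$ to $\tilde a$. Since the edge is crossed, every round, at $a$ or at $\tilde a$, contains a step in $S$ and a step in $\tilde S$. This is the only property of the enumeration that we use.

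A state is *ready for $a$* if $0<h\le\varepsilon^2$ and
$$\begin{gathered}r/h,\ \tilde r/h,\ \tilde\beta\in[1-\varepsilon,1+\varepsilon],\qquad q,\tilde q,\tilde p\in[\eta/2,2\eta],\qquad|p|\le2\eta^2,\\ 1-\tilde\alpha\in[\eta,5\eta],\qquad\theta-\tilde\theta\in[0,3\eta].\end{gathered} \tag{3.9}$$
In this subsection and the next, $O$-constants are absolute, and $A\approx B$ means $A=B(1+O(\varepsilon))$.

**Lemma 3.2** *Let $\varepsilon$ be sufficiently small. From a state ready for $a$, a round at $a$ with any control is well defined and ends in a state ready for $\tilde a$. With $h,\eta,q$ denoting the initial values, the substitutes satisfy*
$$p^\circ\approx-\eta q,\qquad\tilde p^\circ\approx\eta, \tag{3.10}$$
*and the controlled step satisfies*
$$\tilde\theta-\theta'\in[0.4\eta,\,2.1\eta],\qquad 1-h'/h\in[\eta/2,\,12\eta]. \tag{3.11}$$
*At the end of the round,*
$$p\approx\frac{u_1}3\eta,\qquad\tilde p\approx-\frac{u_2}3\eta^2,\qquad q\approx\eta,\qquad\tilde q\approx\eta. \tag{3.12}$$
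*Throughout the round $|f|,|\tilde f|\le3\eta$, and all normalizing factors are $1+O(\eta)$.*

*Proof* Note that $h^2\le\varepsilon\eta$ and $\eta\le\varepsilon^3$. By (3.9), $|m|^2$ and $\tilde\lambda$ are $1+O(h^2)$, and $\tilde g=1+O(\varepsilon^2)$.

*The controlled step.* Since $\tilde v=(\tilde\alpha+i\tilde\beta)z$, formula (3.4) gives
$$|m|^2\tilde\lambda\,z^+\overline{\tilde z}=1-\tilde p(1+i\tilde\beta)+O(\eta^2).$$
Hence $Z=1+O(\eta)$. Choosing the argument $\theta'$ close to $\tilde\theta$, we get $\tilde\theta-\theta'=\tilde p\tilde\beta+O(\eta^2)$. This is the first part of (3.11), and it shows that $\delta=\theta-\theta'$ lies in $[0,6\eta]$.

Now $\tilde v\,\overline{z'}=(\tilde\alpha+i\tilde\beta)e^{i\delta}$. By (3.6) and (3.8),
$$1-h'/h=(1-\tilde\alpha)+\tilde\beta\delta+O(\eta^2).$$
This proves the second part of (3.11). It follows that $\tilde\beta'\approx1$ and $|\tilde f'|\le|\tilde f|\le3\eta$, and that $\tilde p^\circ=\eta+O(h^2)\approx\eta$.

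Since $|f|\approx q$ and $\varepsilon\tilde r\approx\eta$, formula (3.7) gives
$$p^\circ\approx-\eta q,\qquad y^+\approx\eta/q,\qquad\beta'=1+O(\varepsilon^2).$$
Thus $|f'|\approx\eta$, the result is a state, and (3.10) holds.

*The steps in the arc.* These leave $h',\theta',\tilde\theta,\alpha',\beta',\tilde\alpha',\tilde\beta'$ unchanged. We claim that they preserve
$$|f|,|\tilde f|\le3\eta,\qquad r/h,\ \tilde r/h\in[1-\varepsilon,1+\varepsilon].$$
Under these bounds, $c$ and $D_0$ are $1+O(\eta)$. Moreover $D_1\approx3$, since $|v|^2\approx2$. By (3.3), a step in $S$ therefore produces
$$r=h'(1+O(\varepsilon^2)),\qquad p\approx(1-\alpha')/3,\qquad q\approx\eta .$$
The mirror statement holds for $\tilde S$. By (3.6) the new $|f|$ or $|\tilde f|$ is at most $2\eta$, so the claim follows. The constants do not depend on the number of steps.

Both sides are updated at least once, so (3.12) holds at the end. At that point $r/h'$, $\tilde r/h'$ and $\beta'$ are all $1+O(\varepsilon^2)$. Together with (3.6), (3.11) and $\varepsilon h'=\eta(1+O(\eta))$, this gives the mirror image of (3.9). □

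### 3.4 Removing the controls

We call $\mathbf X^*\in\overline{\mathcal H}$ *non-stationary* if $\overline{\mathcal H}$ contains a line through $\mathbf X^*$ along which $J$ has nonzero derivative at $\mathbf X^*$.

**Proposition 3.3** *For sufficiently small $\varepsilon$, there is an ALS sequence for $\mathbf Y$ with uncountably many accumulation points. All of them have norm one and are non-stationary.*

*Proof* Fix a state ready for $a$, for instance
$$h=r=\tilde r=\varepsilon^2,\quad\theta=\tilde\theta=0,\quad f=i\eta,\quad\tilde f=(1+i)\eta,\quad v=1,\quad\tilde v=1-3\eta+i.$$
Let $K=([2,4]^2)^{\mathbb N_0}$ with the product topology. By Lemma 3.2, every $u=(u^{(n)})\in K$ determines an infinite succession of rounds, alternately at $a$ and $\tilde a$.

Suppose round $n$ is at $a$ and starts with $\eta=\eta_n$. Let $p,\tilde p$ be its final values, and let $p^\circ,\tilde p^\circ$ be their substitutes in round $n+1$. The mirror image of (3.10), with $\tilde q\approx\eta_n$, gives $p^\circ\approx\eta_n$ and $\tilde p^\circ\approx-\eta_n^2$. Define
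$$\Theta(u)^{(n)}=\Bigl(u_1^{(n)}\,\frac{p^\circ}{p},\ \ u_2^{(n)}\,\frac{\tilde p^\circ}{\tilde p}\Bigr),$$
and use the mirror definition for rounds at $\tilde a$.

By (3.12), both entries are $3+O(\varepsilon)$, so $\Theta$ maps $K$ into itself. Each entry depends continuously on finitely many controls, so $\Theta$ is continuous. The set $K$ is compact and convex in a locally convex space. By the Schauder–Tychonoff theorem, $\Theta$ has a fixed point.

At a fixed point, the substitutes equal the true values in every round $n\ge1$. From then on all steps are exact. Restoring the normalizing factors and starting at the beginning of a sweep, we obtain an ALS sequence in $\mathcal H$.

By (3.11),
$$\tfrac12\le\eta_{n+1}^{-1}-\eta_n^{-1}\le13 .$$
Hence $\eta_n\to0$ and $\sum\eta_n=\infty$. If $\vartheta_n$ is the angle computed in round $n$, then $\vartheta_{n-1}-\vartheta_n\in[0.4\eta_n,2.1\eta_n]$. So $\theta$ tends to $-\infty$ with increments tending to zero, and $z=e^{i\theta}$ accumulates at every point of the unit circle.

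The iterates have the form
$$\mathbf M\otimes z\otimes\tilde{\mathbf M}\otimes\tilde z+O(h),\qquad m,\tilde m\to1 .$$
Their accumulation points are therefore rank-one tensors of norm one, and every direction $z$ occurs as a factor at $a$. Thus there are uncountably many.

Let $\mathbf X^*=\mathbf M\otimes z\otimes\tilde{\mathbf M}\otimes\tilde z$ be one of them, so that $m=\tilde m=1$. Put $\mathbf D=\mathbf M\otimes x\otimes\tilde{\mathbf M}\otimes\tilde x$ with $x=\tilde x=1$. Every $\mathbf X^*+\sigma\mathbf D$ is a limit of tensors (3.1) with nonzero coordinates, so it lies in $\overline{\mathcal H}$. By (3.2), $\langle\mathbf X^*-\mathbf Y,\mathbf D\rangle=\varepsilon\neq0$. □

### 3.5 Nodes without a mode

To reach the HT format we must remove the modes at inner nodes. We distribute such a mode over three leaves, using the threshold code of Cleve, Gottesman and Lo [4].

**Lemma 3.4** *Let $b$ be a node of degree at least three with $n_b\le7$. There is a linear isometry $E$ into a tensor space over $T$ with $n_b=1$, in which only three leaf modes are enlarged, with the following properties. It maps $\mathcal H$ into a set $\mathcal H'$ of tensors of fixed ranks, and*
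$$\Pi_t(E\mathbf X)\,E=E\,\Pi_t(\mathbf X)\qquad\text{for all }t\in T,\ \mathbf X\in\mathcal H. \tag{3.13}$$

*Proof* Let $E$ act on the mode of $b$ by
$$e_i\mapsto 7^{-1/2}\sum_{j\in\mathbb Z_7}e_j\otimes e_{j+i}\otimes e_{j+2i}.$$
Attach the three factors, called shares, to leaves in three different branches at $b$.

Fix a branch $B$ at $b$, and suppose it contains a share. The indices of the other two shares are a bijective function of the pair formed by $i\in\mathbb Z_7$ and the index of this share. Hence
$$E\mathbf X=Q(\mathbf X\otimes\mathbf W),\qquad\mathbf W=7^{-1/2}\sum_je_j\otimes e_j. \tag{3.14}$$
Here the first factor of $\mathbf W$ is the share in $B$, the second is attached to $b$, and $Q$ is an isometry acting only on modes outside $B$. If $B$ contains no share, (3.14) holds with $\mathbf W=1$ and $Q=E$.

Unfoldings of $\mathbf X\otimes\mathbf W$ are Kronecker products. By (3.14), each rank at an edge meeting $B$ is therefore multiplied by $1$ or $7$, independently of $\mathbf X$. This defines $\mathcal H'$.

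Let $t\in B$. All nodes outside $B$ lie in a single branch at $t$, so
$$\Pi_t(E\mathbf X)\,Q=Q\,\bigl(\Pi_t(\mathbf X)\otimes\Pi_t(\mathbf W)\bigr).$$
Since $\Pi_t(\mathbf W)\mathbf W=\mathbf W$, this gives (3.13) for $t\ne b$.

Finally, (3.14) shows that $U_{s\to b}(E\mathbf X)$ equals $U_{s\to b}(\mathbf X)\otimes\mathbb R^7$ if the branch contains a share, and $U_{s\to b}(\mathbf X)$ otherwise. Thus $\Pi_b(E\mathbf X)$ acts as the identity on the shares and as $\Pi_b(\mathbf X)$ on the other modes. This gives (3.13) for $t=b$. □

**Theorem 3.5** *Consider a reduced format and an enumeration with a crossed edge. Then there are mode sizes, ranks, a tensor $\mathbf Y$ and an ALS sequence for $J=\frac12\|\mathbf X-\mathbf Y\|^2$ with uncountably many accumulation points. All of them have norm one and are non-stationary. If every node carries a mode, one can take all ranks equal to two and all mode sizes at most six.*

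*Proof* Put a mode at every node and apply Proposition 3.3. Then remove the unwanted modes one at a time with Lemma 3.4. By (3.13), $E$ maps an ALS sequence for $\mathbf Y$ to an ALS sequence for $E\mathbf Y$. Since $E$ is a linear isometry mapping $\overline{\mathcal H}$ into $\overline{\mathcal H'}$, it preserves the stated properties. □

## 4 Convergence without crossed edges

We now show that a crossed edge is the only obstruction. In this section the format need not be reduced. We prove an inequality of Łojasiewicz type by arguing along semialgebraic curves, as in [9], and deduce convergence in the standard way [1]. The enumeration enters through a double count over nodes and edges.

We use three facts from semialgebraic geometry [2, 5].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
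- A semialgebraic function $g$ on an interval $(0,\tau_0)$ is given near zero by a convergent Puiseux series, which may be differentiated termwise. In particular, $g=O(1)$ implies $\dot g=o(1/\tau)$, and $g=O(\tau^2)$ implies $\dot g=o(1)$.

Let $J$ be a strongly convex polynomial. Its sublevel sets are compact, and $\Pi_{t_k}\nabla J(\mathbf X_k)=0$ after each micro-step. On each sublevel set we therefore have, with constants $c,C>0$,
$$c\|\mathbf X_k-\mathbf X_{k-1}\|^2\le J(\mathbf X_{k-1})-J(\mathbf X_k)\le C\|\mathbf X_k-\mathbf X_{k-1}\|^2. \tag{4.1}$$

Put $\ell=2N^2$. A *segment* is a tuple $(\mathbf X_0,\dots,\mathbf X_\ell)$ in $\mathcal H$ obeying the rule of Definition 2.1. Its length is $\Delta=\sum_{k=1}^\ell\|\mathbf X_k-\mathbf X_{k-1}\|$. The segments form a semialgebraic set.

**Lemma 4.1** *Suppose that no edge is crossed, and let $J^*\in\mathbb R$. There is no semialgebraic family of segments, indexed by $\tau\in(0,\tau_0)$, with $J(\mathbf X_0)=J^*+\tau$ and $\Delta=O(\tau)$.*

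*Proof* Suppose there is one. Dots denote derivatives in $\tau$, and $A\simeq B$ means $A-B\to0$ as $\tau\to0$.

The tensors $\mathbf X_k$ and the projectors $P_{s\to t}(\mathbf X_k)$ are bounded and semialgebraic in $\tau$. Their derivatives are therefore $o(1/\tau)$. By (4.1), $J(\mathbf X_k)=J^*+\tau+O(\tau^2)$, so
$$\langle\nabla J(\mathbf X_k),\dot{\mathbf X}_k\rangle\simeq1. \tag{4.2}$$

Define
$$\varphi_{s\to t}(k)=\bigl\langle\nabla J(\mathbf X_k),\ \dot P_{s\to t}(\mathbf X_k)\,\mathbf X_k\bigr\rangle .$$
If $t_k\notin T_{s\to t}$, step $k$ leaves the projector unchanged by Lemma 2.2(ii). It changes $\mathbf X$ and $\nabla J(\mathbf X)$ by $O(\tau)$. Hence
$$\varphi_{s\to t}(k)\simeq\varphi_{s\to t}(k-1)\qquad\text{if }t_k\notin T_{s\to t}. \tag{4.3}$$

Now let $t=t_k$ and $j\in\{k-1,k\}$. Then $\Pi_t\nabla J(\mathbf X_j)=O(\tau)$. The factors of $\Pi_t$ act on disjoint sets of modes, so differentiating $\mathbf X_j=\Pi_t\mathbf X_j$ gives
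$$\dot{\mathbf X}_j=\Pi_t\dot{\mathbf X}_j+\sum_{s\sim t}\dot P_{s\to t}\mathbf X_j .$$
Taking the inner product with $\nabla J(\mathbf X_j)$ and using (4.2), we obtain
$$\sum_{s\sim t}\varphi_{s\to t}(j)\simeq1. \tag{4.4}$$
By Lemma 2.2(i), the same argument applies to $\mathbf X_j=P_{s\to t}P_{t\to s}\mathbf X_j$. For every $s\sim t$ it gives
$$\varphi_{s\to t}(j)+\varphi_{t\to s}(j)\simeq1. \tag{4.5}$$

Since no edge is crossed, we can name the endpoints $s,t$ of each edge so that the arc from $s$ to $t$ lies on one side of the edge. Choose for every node $t$ an index $k_t$ at which it is updated, such that $k_s<k_t<k_s+N$ on every edge. This is possible because $T$ is a tree: start with the index $N^2$ and proceed along the edges. All indices stay in $[1,\ell]$.

We claim that on every edge
$$\varphi_{s\to t}(k_t)+\varphi_{t\to s}(k_s)\simeq1. \tag{4.6}$$
If the arc lies in $T_{t\to s}$, then (4.3) gives $\varphi_{s\to t}(k_t)\simeq\varphi_{s\to t}(k_s)$, and we apply (4.5) with $j=k_s$. If it lies in $T_{s\to t}$, then (4.3) allows both arguments in (4.6) to be replaced by $k_t-1$, and we apply (4.5) with $j=k_t-1$.

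Finally, consider
$$\sum_{t\in T}\ \sum_{s\sim t}\varphi_{s\to t}(k_t).$$
Summed by nodes, it tends to $N$ by (4.4). Summed by edges, it tends to $N-1$ by (4.6). This is a contradiction. □

**Theorem 4.2** *Suppose that no edge is crossed and that $J$ is a strongly convex polynomial. Then every ALS sequence satisfies $\sum_k\|\mathbf X_k-\mathbf X_{k-1}\|<\infty$, and hence converges in $\overline{\mathcal H}$.*

*Proof* Let $J^*=\lim J(\mathbf X_k)$ and $\tau_n=J(\mathbf X_{n\ell})-J^*$. If some $\tau_n$ vanishes, the sequence is eventually constant by (4.1). So assume that all $\tau_n>0$.

Let $\omega(\tau)$ be the infimum of $\Delta$ over all segments with $J(\mathbf X_0)=J^*+\tau$. This function is semialgebraic. Its domain contains all $\tau_n$, hence an interval $(0,\tau_0)$.

If $\omega=O(\tau)$, selecting segments with $\Delta\le\omega(\tau)+\tau$ contradicts Lemma 4.1. The Puiseux expansion of $\omega$ therefore gives $\omega(\tau)\ge c_1\tau^\gamma$ for small $\tau$, with $c_1>0$ and $0<\gamma<1$.

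Let $\Delta_n$ be the length of the segment starting at $\mathbf X_{n\ell}$. By concavity and (4.1), for large $n$,
$$\tau_n^{1-\gamma}-\tau_{n+1}^{1-\gamma}\ge(1-\gamma)\tau_n^{-\gamma}(\tau_n-\tau_{n+1})\ge c_2\tau_n^{-\gamma}\Delta_n^2\ge c_1c_2\Delta_n$$
with $c_2>0$. Summing over $n$ proves the theorem. □

## 5 Applications

### 5.1 The classification

Call an enumeration *convergent* if every ALS sequence converges, for all mode sizes, all ranks and all strongly convex polynomials $J$. Theorems 3.5 and 4.2 give the following.

**Theorem 5.1** *In a reduced format, an enumeration is convergent if and only if it has no crossed edge. The same holds if only the costs $\frac12\|\mathbf X-\mathbf Y\|^2$ are admitted.*

**Corollary 5.2**

(i) *In any rooted tree, an enumeration in which every node precedes its sons is convergent. So is one in which every node follows its sons.*

(ii) *In the TT format of order $d\le5$, every enumeration is convergent. For $d\ge6$, the odd–even sweep $1,3,5,\dots,2,4,6,\dots$ is not, even with all ranks equal to two.*

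(iii) *In the TT format, the proportion of convergent enumerations is at most $(13/15)^{\lfloor d/6\rfloor}$.*

(iv) *In the HT format, every dimension tree with $d\ge4$ leaves has an enumeration that is not convergent.*

*Proof* In (i), the nodes listed between a son and its father include no descendant of the son. So no edge is crossed, and Theorem 4.2 applies.

A crossed edge needs two nodes on each side besides its endpoints, which proves the first part of (ii). The odd–even sweep crosses $\{3,4\}$.

For (iii), consider six consecutive nodes. Their middle edge is crossed whenever each of its arcs contains one of the two left nodes and one of the two right nodes. This happens for $16$ of their $120$ cyclic orders. In a uniformly random enumeration, disjoint groups of six nodes have independent orders.

For (iv), the reduced tree has an edge between two inner nodes, and some enumeration crosses it. Insert the root directly after one of its sons. By Lemma 2.2, the root's micro-step then leaves the tensor unchanged. □

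The last argument shows that Theorem 5.1 classifies all enumerations in [15] in which the root directly follows a son. For other positions of the root, Theorem 4.2 still applies to the full dimension tree, but we do not claim that its condition is necessary.

### 5.2 Rayleigh quotient minimization

The local theorem for eigenvalue problems [15, Theorem 6.10] meets the same obstruction.

**Corollary 5.3** *Consider a reduced format and an enumeration with a crossed edge. Then there are mode sizes, ranks, a starting point and a positive definite operator $\mathcal A$ such that the following holds. The operator has condition number two and a simple smallest eigenvalue. In the alternating minimization of $\langle\mathbf X,\mathcal A\mathbf X\rangle/\|\mathbf X\|^2$, every micro-step has a minimizer that is unique up to scale and lies in $\mathcal H$. The normalized iterates have uncountably many accumulation points, whatever signs are chosen.*

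*Proof* Take $\mathbf Y$ and $(\mathbf X_k)$ from Theorem 3.5, and set
$$\mathcal A\mathbf X=2\mathbf X-\frac{\langle\mathbf Y,\mathbf X\rangle}{\|\mathbf Y\|^2}\,\mathbf Y .$$
On a subspace not orthogonal to $\mathbf Y$, the minimizers of the Rayleigh quotient are the nonzero multiples of the projection of $\mathbf Y$. The normalized iterates are therefore $\pm\mathbf X_k/\|\mathbf X_k\|$. Since $\|\mathbf X_k\|\to1$, the claim follows from Theorem 3.5. □
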